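# On the Sample Exponents of Restricted-Focus-of-Attention Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with a restricted focus of attention (a $k$-RFA learner) sees the label of each example and $k$ of its $n$ bits. When all bits are visible, the number of examples needed to learn a fixed nontrivial class of Boolean functions to error $\epsilon$ is proportional to $1/\epsilon$. We ask which other growth rates are possible when bits are hidden, and how the rate of a single class can change with $k$. We answer both questions completely.

Every nontrivial $k$-RFA learnable class has sample complexity $\Theta(\epsilon^{-\alpha}\log(1/\delta))$, where $\alpha$ is either $1$ or one of the numbers
$$2,\quad 4/3,\quad 8/7,\quad 16/15,\quad\ldots$$
The exponent is computed by a sequence of linear programs. Each value occurs for every $1\le k\le n-2$ once $n$ is large enough, and for $k=1$ it occurs for a class of two perceptrons. Next, if a class is learnable with focus $a$, and is learnable from $o(\epsilon^{-2})$ examples with focus $\kappa$, then it is learnable from $O(1/\epsilon)$ examples with focus $a+\kappa$. This law and monotonicity are the only constraints: every sequence of exponents that obeys them and ends in $1$ is realized by a class of two functions. Finally, 2-decision lists require $\Omega(\epsilon^{-2})$ examples as soon as two bits are hidden, whereas $O(1/\epsilon)$ examples suffice for perceptrons whenever more than half of the bits are visible.

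## 1 Introduction

A laboratory is developing a diagnostic rule based on $n$ binary tests. It knows the correct diagnosis for each specimen, but a specimen is used up after $k$ tests. Suppose that arbitrarily accurate rules can be learned despite this limit. How many more specimens does it take to halve the error? And how does the answer change if one more test can be run on each specimen?

This is the $k$-RFA model of Ben-David and Dichterman [BDD98]. Birkendorf, Dichterman, Jackson, Klasner and Simon [BDJKS96] studied it for decision lists and thresholds of parities. They prove hardness by exhibiting two scenarios that generate identical observations and demand opposite predictions. Their two distribution-free algorithms for decision lists use a number of examples linear in $1/\epsilon$, as in the PAC model. We determine what lies between these extremes.

The labels are free of noise, but hiding bits has an effect similar to noise. If a rare instance always looks like some frequent instance with the same label, then $m$ examples reveal its probability only to within about $m^{-1/2}$. One might therefore expect just two error rates, $m^{-1}$ and $m^{-1/2}$. However, the instances that mask the rare one may themselves give the target away, unless their own probability is as small as $m^{-1/2}$. They then occur about $m^{1/2}$ times, their count fluctuates by about $m^{1/4}$, and they can mask a probability of only $m^{-3/4}$. The argument can be repeated.

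In Section 3 we define the *masking depth* $d$ of a class, which counts these repetitions. We prove that the exponent of $1/\epsilon$ in the sample complexity is exactly $2^d/(2^d-1)$. Depth $0$ is the indistinguishability condition of [BDJKS96], and infinite depth gives the PAC rate.

Section 4 contains our main result, a description of all possible trade-offs between attention and sample size. For a given class, let $k_1$ be the least focus that permits learning, $k_2$ the least focus with exponent below $2$, and $k_\infty$ the least focus with exponent $1$. We prove that
$$k_\infty\le k_1+k_2 ,$$
and that nothing else, apart from monotonicity, restricts the sequence of exponents. For example, writing $\infty$ for "not learnable", some class has the exponents
$$\infty,\ \infty,\ 2,\ 4/3,\ 8/7,\ 16/15,\ 1\qquad\text{for }k=1,\ldots,7,$$
but no class has the exponents $2,\,4/3,\,8/7,\,1$ for $k=1,\ldots,4$.

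It is shown in [BDJKS96] that the accuracy of a weak RFA learner cannot always be boosted. Our inequality shows that rates can be boosted, at a price in attention. Any improvement over $\epsilon^{-2}$ with focus $k$ yields the rate $\epsilon^{-1}$ with focus $2k$, and $2k-1$ does not suffice in general. Section 5 applies the characterization to decision lists and perceptrons, and Section 6 shows that two hidden bits already produce every exponent.

Other work on limited attribute observation has mostly concerned linear predictors. It includes perceptrons under the uniform distribution [DDFS14], algorithms and limits on attainable precision for regression [CSS11, BHK16], and margin halfspaces under random erasures [KWM26]. To our knowledge, the set of possible RFA exponents has not been considered. Classifications of rates are known in other models, notably partial monitoring [BFPRS14].

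We use two ideas from elsewhere. The first is that two-point lower bounds are tight for linear functionals over convex sets of distributions, so that the rate is given by a Hellinger modulus of continuity. This is due to Donoho and Liu [DL91]; see also [JN09, PW19]. Section 3 in effect evaluates such a modulus. The second is the iteration used to evaluate it. It is modelled on facial reduction in conic programming, where Sturm [Stu00] obtained error bounds with exponents $2^{-d}$. Our proofs do not depend on theorems from these papers.

## 2 Definitions

### 2.1 The Learning Model

Let $X=\{0,1\}^n$ and $1\le k\le n$. A *$k$-cell* is a subcube obtained by fixing $k$ variables. A *scenario* $\langle f,D\rangle$ consists of a target $f:X\to\{0,1\}$ and a distribution $D$ on $X$.

To make an observation, a $k$-RFA learner chooses $k$ indices. An instance $x$ is then drawn from $D$, and the learner receives $f(x)$ and the chosen bits of $x$. Thus an observation is a pair $(C,b)$ of a $k$-cell and a label. Given the choice of indices, it has probability $D(C\cap f^{-1}(b))$. The learner may be randomized, and its choices may depend on earlier observations. A focus $k>n$ means focus $n$.

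**Definition 2.1** *The sample complexity $m_k(\mathcal F;\epsilon,\delta)$ is the least $m$ for which some $k$-RFA learner, in every scenario $\langle f,D\rangle$ with $f\in\mathcal F$, makes at most $m$ observations and with probability at least $1-\delta$ outputs a function $h$ with $D(h\ne f)<\epsilon$. The class $\mathcal F$ is $k$-RFA learnable if this number is finite for all $\epsilon,\delta>0$.*

Hypotheses and running time are unrestricted. We study the dependence on $\epsilon$ and $\delta$, so implied constants may depend on $\mathcal F$, $n$ and $k$. All bounds are for $\delta\le1/4$ and for $\epsilon$ below such a constant.

A class is *nontrivial* if it contains two distinct functions that agree somewhere. Among nonempty classes this excludes only those of the form $\{f\}$ and $\{f,1-f\}$.

### 2.2 Classes of Boolean Functions

An *$r$-decision list* is a sequence of pairs $(t_i,b_i)$, where $t_i$ is a conjunction of at most $r$ literals and the last conjunction is empty. Its value is the bit $b_i$ attached to the first satisfied conjunction. These lists form the class $r$-DL.

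The class $r$-TOP consists of the thresholds of parities of at most $r$ variables, that is, the signs of real polynomials of degree at most $r$. It contains $r$-DL [BDJKS96]. A *perceptron* is the sign of an affine function.

### 2.3 Measures and Polynomials

We write $|x|$ for the Hamming weight of $x$, and $[P]$ for the indicator of a condition $P$. A *measure* is a nonnegative function $\mu$ on $X$, and $\mu(C)=\sum_{x\in C}\mu(x)$.

For $Y\subseteq X$, let $V_k(Y)$ be the linear span of the indicators of the $k$-cells disjoint from $Y$. It contains every function that depends on at most $k$ variables and vanishes on $Y$. In particular, $V_k(\emptyset)$ is the space of polynomials of degree at most $k$.

## 3 Characterizing the Sample Exponent

### 3.1 Masking Depth

Fix $k$ and two distinct functions $f,g$. Let $\Delta=\{x: f(x)\ne g(x)\}$, and call $x$ a *$b$-point* if $f(x)=g(x)=b$.

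A *$b$-pair* consists of a measure $\mu$ supported in $f^{-1}(b)$ and a measure $\nu$ supported in $g^{-1}(b)$. Its support is that of $\mu+\nu$. It is *$Y$-balanced* if $\mu(C)=\nu(C)$ for every $k$-cell $C$ disjoint from $Y$. The set $Y$ stands for heavier instances, which conceal any imbalance in the cells that they meet.

**Definition 3.1 (masking depth)** *Let $\Phi_b(Y)$ be the union of the supports of all $Y$-balanced $b$-pairs. Put*
$$Y^b_{-1}=\emptyset,\qquad Y^b_j=\Phi_b(Y^b_{j-1})\quad(j\ge0).$$
*The depth $d_k(f,g)$ is the least $j\ge0$ with $Y^0_j\cap Y^1_j\neq\emptyset$, and is $\infty$ if there is none. The depth $d_k(\mathcal F)$ is the minimum of $d_k(f,g)$ over distinct $f,g\in\mathcal F$.*

The map $\Phi_b$ is monotone, so the sets $Y_j^b$ increase with $j$ and eventually stabilize. Membership in $\Phi_b(Y)$ is decided by a linear program. Balanced pairs are closed under addition, so some single balanced pair has support $\Phi_b(Y)$. Note also that $Y^0_j\cap Y^1_j\subseteq\Delta$.

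**Lemma 3.2**

(a) *Every $b$-point lies in $Y_0^b$.*

(b) *If $x\in\Delta$ and every $k$-cell through $x$ meets $Y$, then $x\in\Phi_b(Y)$.*

(c) *If $p\in V_k(Y)$ is nonnegative on $f^{-1}(b)$ and nonpositive on $g^{-1}(b)$, then $p$ vanishes on $\Phi_b(Y)$.*

**Proof:** For (a), let both measures be the unit mass at the point. For (b), let the appropriate measure be the unit mass at $x$, and let the other be zero. For (c), a $Y$-balanced pair satisfies $0\le\sum_xp(x)\mu(x)=\sum_xp(x)\nu(x)\le0$, so every term of both sums is zero. □

**Theorem 3.3** *Let $\mathcal F$ be nontrivial and let $d=d_k(\mathcal F)$. If $d=0$, then $\mathcal F$ is not $k$-RFA learnable. Otherwise*
$$m_k(\mathcal F;\epsilon,\delta)=\Theta\!\left(\epsilon^{-\alpha}\log\frac1\delta\right),\qquad \alpha=\frac1{1-2^{-d}},$$
*where $\alpha=1$ if $d=\infty$.*

We call $\alpha$ the *sample exponent* and denote it by $\alpha_k(\mathcal F)$. If $d=0$ we put $\alpha_k(\mathcal F)=\infty$. The next two subsections prove the theorem.

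### 3.2 The Upper Bound

For $0<\tau\le1$, call two scenarios *$\tau$-close* if, for every observation, the square roots of its two probabilities differ by at most $\sqrt\tau$.

**Lemma 3.4** *Let $d\ge1$. If $f,g\in\mathcal F$ and the scenarios $\langle f,D\rangle$ and $\langle g,D'\rangle$ are $\tau$-close, then every $x\in\Delta$ satisfies $\min\{D(x),D'(x)\}=O(\tau^{1/\alpha})$.*

**Proof:** Fix $b$ and $Y$. The linear functional $(\mu+\nu)(X\setminus\Phi_b(Y))$ vanishes on all $Y$-balanced $b$-pairs. By Farkas' lemma it is bounded above, on all $b$-pairs, by a fixed linear combination of the differences $\mu(C)-\nu(C)$ with $C\cap Y=\emptyset$. There are finitely many choices of $f,g,b,Y$. Hence there is a constant $K$ such that all $b$-pairs satisfy
$$(\mu+\nu)(X\setminus\Phi_b(Y))\le K\max_{C\cap Y=\emptyset}|\mu(C)-\nu(C)|,\tag{1}$$
where an empty maximum is $0$.

Take $\mu=D\cdot[f=b]$ and $\nu=D'\cdot[g=b]$, and put $r_j=(\mu+\nu)(X\setminus Y_j^b)$. If the cell $C$ is disjoint from $Y^b_{j-1}$, then closeness gives
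$$|\mu(C)-\nu(C)|\le\sqrt\tau\left(\sqrt{\mu(C)}+\sqrt{\nu(C)}\right)\le\sqrt{2\tau r_{j-1}} .$$
So (1) implies
$$r_j\le K\sqrt{2\tau r_{j-1}} .\tag{2}$$
Since $r_{-1}\le2$, induction yields $r_{j-1}=O(\tau^{1-2^{-j}})$ for each $j$. Once the sets have stabilized we have $r_j=r_{j-1}$, and then (2) yields $r_j\le2K^2\tau$.

Now let $x\in\Delta$. For either label, $(\mu+\nu)(x)$ equals $D(x)$ or $D'(x)$. If $d$ is finite, then $x\notin Y^b_{d-1}$ for some $b$, and the first estimate applies. If $d=\infty$, then $x$ lies outside the stable set for some $b$, and the second applies. □

**Algorithm `HEAVIER`**

1. For each set of $k$ indices make $N$ observations, and record the empirical frequencies.
2. Call a scenario with target in $\mathcal F$ *feasible* if, for every observation, the square roots of its probability and of its empirical frequency differ by at most $\sqrt\tau/2$.
3. For each $x$, choose a feasible scenario $\langle g,D'\rangle$ that maximizes $D'(x)$, and set $h(x)=g(x)$. If no scenario is feasible, output any function.

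The maximum exists by compactness, and any two feasible scenarios are $\tau$-close.

The relative entropy between Bernoulli distributions with means $p'$ and $p$ is at least $(\sqrt{p'}-\sqrt p)^2$. So by the Chernoff bound, the true scenario $\langle f,D\rangle$ violates any one condition of Step 2 with probability at most $2e^{-N\tau/4}$. For a suitable $N=O(\tau^{-1}\log(1/\delta))$, it is therefore feasible with probability at least $1-\delta$.

Suppose that it is feasible and that $h(x)\ne f(x)$. The scenario chosen for $x$ has $g(x)\ne f(x)$ and $D'(x)\ge D(x)$. Lemma 3.4 gives $D(x)=O(\tau^{1/\alpha})$. Summing over $x$ shows that the error of $h$ is $O(\tau^{1/\alpha})$. Taking $\tau$ to be a small constant times $\epsilon^\alpha$ proves the upper bound.

### 3.3 The Lower Bound

First let $d$ be finite. Choose $f,g\in\mathcal F$ of depth $d$ and a point $x\in Y^0_d\cap Y^1_d$. For $0\le j\le d$, let $(\mu^b_j,\nu^b_j)$ be a $Y^b_{j-1}$-balanced $b$-pair with support $Y_j^b$. Given $0<\tau\le1$, put
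$$\omega_j=\tau^{1-2^{-j}},\qquad \mu=\sum_b\sum_{j=0}^d\omega_j\mu^b_j,\qquad \nu=\sum_b\sum_{j=0}^d\omega_j\nu^b_j .$$
The weights are nonincreasing, $\omega_0=1$, and $\omega_{j+1}^2=\tau\omega_j$.

The sets $Y^b_0$ are nonempty, because otherwise all the later sets would be empty too. The pairs with $j=0$ are balanced on every cell. So the total masses $M=\mu(X)$ and $M'=\nu(X)$ are both $\Theta(1)$. Consider the scenarios $\langle f,\mu/M\rangle$ and $\langle g,\nu/M'\rangle$. Since $x$ lies in $\Delta$ and in both sets $Y_d^b$, each scenario gives $x$ probability $\Omega(\omega_d)$.

For an observation $o=(C,b)$, write $\mu_o=\sum_j\omega_j\mu_j^b(C)$, and define $\nu_o$ likewise. If $C$ misses $Y^b_d$, both numbers vanish and we ignore $o$. Otherwise let $i$ be the first index for which $C$ meets $Y_i^b$. The terms with $j<i$ vanish. Since $C$ misses $Y^b_{i-1}$, we have $\mu^b_i(C)=\nu^b_i(C)>0$. Therefore $\nu_o=\Omega(\omega_i)$ and $|\mu_o-\nu_o|=O(\omega_{i+1})$, and
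$$\frac{(\mu_o-\nu_o)^2}{\nu_o}=O\!\left(\frac{\omega_{i+1}^2}{\omega_i}\right)=O(\tau).$$
Let $P,Q$ be the distributions of one observation in the two scenarios, for any fixed choice of indices. Using $M'(2M-M')\le M^2$, we obtain
$$\sum_o\frac{P(o)^2}{Q(o)}=\frac{M'}{M^2}\left(\sum_o\frac{(\mu_o-\nu_o)^2}{\nu_o}+2M-M'\right)\le1+K\tau$$
for a constant $K$.

By conditioning on one observation at a time, the corresponding sum for a run of an adaptive learner with $m$ observations is at most $(1+K\tau)^m$. By the Cauchy–Schwarz inequality, an event with probabilities $\pi$ and $\pi'$ in the two scenarios thus satisfies $\pi^2\le e^{K\tau m}\pi'$.

If $d\ge1$, choose $\tau=\Theta(\epsilon^\alpha)$ so that $x$ has probability at least $\epsilon$ in both scenarios. For a successful learner, the event $h(x)=f(x)$ has $\pi\ge1-\delta$ and $\pi'\le\delta$. Hence
$$e^{K\tau m}\ge(1-\delta)^2/\delta\ge\delta^{-1/2},$$
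which is the required bound.

If $d=0$, then $P=Q$, while $x$ has constant probability in both scenarios. So the class is not learnable.

Finally let $d=\infty$. Here the standard PAC argument [BEHW89] applies. Take $f,g\in\mathcal F$ that agree at $x_0$ and differ at $x$. Give $x$ probability $\epsilon$ and $x_0$ the rest. With probability $(1-\epsilon)^m$ only $x_0$ is drawn, and then the output does not depend on the target. Thus $2\delta\ge(1-\epsilon)^m$, and $m=\Omega(\epsilon^{-1}\log(1/\delta))$. This completes the proof of Theorem 3.3. □

## 4 Trading Attention for Examples

### 4.1 Boosting the Rate

We begin with a condition under which a subcube is never masked.

**Lemma 4.1** *Suppose that a polynomial $p$ of degree at most $a$ satisfies $p\cdot(f-g)>0$ on $\Delta$. Let $C$ be a subcube with at most $\kappa$ fixed variables that contains no $b$-point. Then, for every focus $k\ge a+\kappa$, all the sets $Y_j^b$ are disjoint from $C$.*

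**Proof:** Suppose that $Y\cap C=\emptyset$. The product of the indicator $1_C$ with a monomial of $p$ depends on at most $k$ variables and vanishes on $Y$. So $1_C\,p\in V_k(Y)$.

Every point of $C$ in $f^{-1}(b)\cup g^{-1}(b)$ lies in $\Delta$. Hence one of the two functions $\pm1_C\,p$ satisfies the hypothesis of Lemma 3.2(c), and it is nonzero at all these points. Therefore $\Phi_b(Y)\cap C=\emptyset$. The lemma follows by induction on $j$. □

**Theorem 4.2** *Let $\mathcal F$ be nontrivial. If $\mathcal F$ is $a$-RFA learnable and $m_\kappa(\mathcal F;\epsilon,1/4)=o(\epsilon^{-2})$, then*
$$m_{a+\kappa}(\mathcal F;\epsilon,\delta)=O\!\left(\frac1\epsilon\log\frac1\delta\right).$$

**Proof:** Fix distinct $f,g\in\mathcal F$. By Theorem 3.3 we have $d_a(f,g)\ge1$ and $d_\kappa(f,g)\ge2$, and it suffices to prove $d_{a+\kappa}(f,g)=\infty$.

A polynomial $p$ as in Lemma 4.1 exists. Otherwise, by linear programming duality, there is a nonzero measure $D$ on $\Delta$ such that $D\cdot(f-g)$ is orthogonal to all polynomials of degree at most $a$. For both labels $b$, the pair $(D\cdot[f=b],\,D\cdot[g=b])$ is then $\emptyset$-balanced for focus $a$. Both pairs have the same support as $D$, which contradicts $d_a(f,g)\ge1$.

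Now let $x\in\Delta$. For focus $\kappa$ there is a label $b$ with $x\notin Y^b_1$. By Lemma 3.2(b), some $\kappa$-cell $C$ through $x$ misses $Y_0^b$. By Lemma 3.2(a), this cell contains no $b$-point. Lemma 4.1 shows that, for focus $a+\kappa$, the point $x$ lies in no $Y^b_j$. □

### 4.2 All Possible Trade-offs

The *profile* of a nontrivial class is the sequence $\alpha_1(\mathcal F),\alpha_2(\mathcal F),\ldots$ of its sample exponents.

**Theorem 4.3** *A sequence $(\alpha_k)_{k\ge1}$ is the profile of a nontrivial class of Boolean functions, on some number of variables, if and only if the following conditions hold.*

1. *Each $\alpha_k$ is $\infty$, $1$, or $2^d/(2^d-1)$ for an integer $d\ge1$.*
2. *The sequence is nonincreasing and eventually equals $1$.*
3. *The indices $k_1=\min\{k:\alpha_k<\infty\}$, $k_2=\min\{k:\alpha_k<2\}$ and $k_\infty=\min\{k:\alpha_k=1\}$ satisfy $k_\infty\le k_1+k_2$.*

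*Every such sequence is the profile of a class of two functions.*

Conditions 1 and 3 are necessary by Theorems 3.3 and 4.2. Condition 2 is necessary because a learner may ignore visible bits, and because focus $n$ is the PAC model. Sufficiency follows from Theorem 3.3 and the next lemma, applied with $(a,\kappa,R)=(k_1,k_2,k_\infty)$.

**Lemma 4.4** *Let $1\le a\le\kappa\le R\le\kappa+a$, and let $1\le d_\kappa\le\cdots\le d_{R-1}$ be integers. There is a nontrivial class $\{f,g\}$ with*
$$d_k(f,g)=\begin{cases}0&\text{if }k<a,\\ 1&\text{if }a\le k<\kappa,\\ d_k&\text{if }\kappa\le k<R,\\ \infty&\text{if }k\ge R.\end{cases}$$

The construction has one critical instance $x^*$. The sets $Y^1_j$ advance towards it along a chain of blocks of variables, one block in each round. A block is masked from the start unless the focus is large enough to inspect certain auxiliary bits along with it. So the number of rounds is the number of blocks that the learner can inspect.

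**Proof:** *Step 1: the variables.* If $R>\kappa$, let $L=d_{R-1}$ and
$$\ell_i=\min\{k:\ \kappa\le k<R,\ d_k\ge L-i+1\}-\kappa\qquad(1\le i\le L).$$
If $R=\kappa$, let $L=1$ and $\ell_1=0$. In both cases put $\ell_0=a$. Then $\ell_L=0$. For $\kappa\le k<R$ and $0\le i\le L$ we have
$$\ell_i\le k-\kappa\iff i>L-d_k .\tag{3}$$

There are blocks $i=0,\ldots,L$. Block $i$ consists of two groups of $a$ bits, whose parities are denoted by $y_i,z_i\in\{0,1\}$, and a vector $u_i$ of $\ell_i$ bits. In addition there are a vector $t$ of $R$ bits, a vector $w$ of $\kappa-a$ bits, and a vector $e$ described below.

Fix a point $x^*$ at which $t=1^R$, the vectors $u_i,w,e$ are all zero, and
$$(y_L,z_L)=(1,1),\qquad (y_{L-1},z_{L-1})=(1,0),\qquad (y_i,z_i)=(0,1)\quad(i<L-1).$$
Let $Z$ be the subcube of points that agree with $x^*$ outside $t$.

*Step 2: the functions.* A *lexicographic form* of a list of integer-valued functions is a combination with positive integer weights whose sign is always that of the first nonzero entry. Sufficiently fast decreasing weights give such a form.

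Put $A_i=y_i-z_i$ and $B_i=|u_i|-z_i$, and consider the list
$$A_L,\quad A_{L-1},B_L,\quad A_{L-2},B_{L-1},\quad\ldots,\quad A_0,B_1,\quad B_0 .\tag{4}$$
We need a lexicographic form of (4) that takes the value $1$ at $x^*$. Let $\lambda$ be a lexicographic form of the entries after the third, and let $\lambda^*=\lambda(x^*)\le0$. Among the points with $A_{L-1}=1$, the point $x^*$ minimizes each of these entries, and hence minimizes $\lambda$. Choose an integer $N>\max|\lambda|$, and put
$$q_0=5N A_L+(N+1-\lambda^*)A_{L-1}+NB_L+\lambda .$$
Since $B_L=-z_L\in\{0,-1\}$, the following hold.

- If $A_L\neq0$, the first term dominates.
- If $A_L=0$ and $A_{L-1}=1$, then $q_0\ge1+\lambda-\lambda^*\ge1$, with $q_0(x^*)=1$.
- If $A_L=0$ and $A_{L-1}=-1$, then $q_0<0$.
- If $A_L=A_{L-1}=0$, then $q_0<0$ when $B_L=-1$, and $q_0=\lambda$ when $B_L=0$.

So $q_0$ is the required form.

If $\kappa=a$, then $w$ and $e$ are empty, and we put $q=q_0$. Otherwise $e$ has $R$ bits $e_{v,1},\ldots,e_{v,R}$ for each value $v$ of $q_0$. We then choose an integer $M>2\max|q_0|$ and put
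$$q=q_0+\sum_{v,l}(M-v)\,e_{v,l}-M|w| .$$
The polynomial $q$ is integer-valued, has degree at most $a$, and does not depend on $t$. It equals $1$ on $Z$, and it is positive wherever $w=0$ and $e\ne0$. Define
$$f^{-1}(1)=\{q\ge0\}\setminus(Z\setminus\{x^*\}),\qquad g^{-1}(1)=\{q\le0\}.$$
The $1$-points are the zeros of $q$. The $0$-points are the points of $Z\setminus\{x^*\}$, and $x^*\in\Delta$.

*Step 3: label 0.* Let $k\ge a$, let $Y\subseteq Z$, and let $(\mu,\nu)$ be a $Y$-balanced $0$-pair. Expand $q-1$ as a polynomial in the literals that vanish on $Z$. There is no constant term, so $q-1\in V_k(Y)$.

Now $q-1$ is nonnegative on $g^{-1}(0)$, zero on $Z$, and negative on $f^{-1}(0)\setminus Z$. By Lemma 3.2(c), $\mu$ is supported in $Z$, and hence in $Z\setminus\{x^*\}$. Every point outside $Z$ lies in a cell disjoint from $Z$. Balance on these cells shows that $\nu$ is supported in $Z$ as well. By induction, $Y_j^0\subseteq Z$ for all $j$.

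If $k\ge R$, some cell through $x^*$ fixes all of $t$, and so misses $Z\setminus\{x^*\}$. When $Y\subseteq Z\setminus\{x^*\}$, balance on this cell forces $\nu(x^*)=0$. Thus no $Y^0_j$ meets $\Delta$, and $d_k(f,g)=\infty$.

For the rest of the proof let $k<R$. Split $Z$ into two halves according to the parity of $t$. Let $\nu$ be uniform on the half containing $x^*$, and let $\mu$ be uniform on the other half. Every cell leaves a bit of $t$ free, so this $0$-pair is $\emptyset$-balanced. Hence $x^*\in Y^0_0$.

It follows that $d_k(f,g)$ is at most the least $j$ with $x^*\in Y^1_j$, with equality when $k\ge a$. The last two steps determine this $j$.

*Step 4: label 1 reaches $x^*$ in time.* Call a point *plain* if $w$, $e$ and all the $u_i$ are zero. A cell *determines* one of the parities $y_i,z_i$ if it fixes all $a$ bits of its group.

**Claim.** *Let $C$ be a $k$-cell that contains a plain point and no zero of $q$. Then $k\ge\kappa$, and $C$ determines exactly one parity. This parity has value $1$ on $C$ and belongs to a block $i>L-d_k$.*

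To prove the claim, let $x\in C$ be plain, and let $v=q_0(x)$. Suppose that a bit of $w$ is free in $C$. Since $k<R$, some $e_{v,l}$ is free too, and setting these two bits of $x$ to $1$ gives a zero of $q$. So $C$ fixes all of $w$.

The cell therefore fixes $a+k-\kappa<2a$ other bits, and determines at most one parity. A plain point with all parities $0$ is a zero of $q$. So $C$ must determine a parity with value $1$, say in block $i$, and $k\ge\kappa$.

Only $k-\kappa$ further bits are fixed. If $\ell_i>k-\kappa$, then a bit of $u_i$ is free. In that case $C$ contains a point with $y_i=z_i=|u_i|=1$ at which all other parities, the other vectors $u_{i'}$, and $w$ and $e$ are zero. This is a zero of $q$. So $\ell_i\le k-\kappa$, and (3) completes the proof of the claim.

For $1\le j\le L$ and a value of $t$, let $\pi^+_{j,t}$ be the uniform distribution on the plain points with this value of $t$ and with
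$$(y_i,z_i)=\begin{cases}(0,0)&i>j,\\(1,1)&i=j,\\(1,0)&i=j-1,\\(0,1)&i<j-1.\end{cases}$$
Define $\pi^-_{j,t}$ in the same way, but with $(0,1)$ in block $j-1$. By (4), $q$ is positive on the first support and negative on the second. So $(\pi^+_{j,t},\pi^-_{j,t})$ is a $1$-pair whenever $j<L$ or $t=1^R$. For $j=L$ and $t=1^R$, its support contains $x^*$.

Under both distributions the groups are independent, and a proper subset of the bits of a group is uniform. So the two distributions give the same mass to every cell that determines neither $y_{j-1}$ nor $z_{j-1}$. There are three cases.

- Let $k<a$. No cell determines a parity, so $x^*\in Y_0^1$.
- Let $a\le k<\kappa$. By the claim, every cell through $x^*$ contains a $1$-point. Lemma 3.2 gives $x^*\in Y^1_1$.
- Let $\kappa\le k<R$, and put $\beta=L-d_k$. We show by induction on $l=0,\ldots,d_k-1$ that if a cell contains a plain point and misses $Y^1_l$, then the parity it determines belongs to a block $i>\beta+l$. For $l=0$ this is the claim.

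  Assume the assertion for $l$, and let $j=\beta+l+1$. The $1$-pairs $(\pi^+_{j,t},\pi^-_{j,t})$ are then $Y^1_l$-balanced, so their supports lie in $Y^1_{l+1}$. If $j<L$, these supports, as $t$ varies, meet every cell as in the claim whose parity belongs to block $j$. This proves the assertion for $l+1$. If $j=L$, we obtain $x^*\in Y^1_{d_k}$.

*Step 5: label 1 does not reach $x^*$ earlier.* Let $k\ge a$. Lemma 3.2(c), applied to $q$, gives $Y^1_0\subseteq\{q=0\}$. So $x^*\notin Y_0^1$, which settles the case $k<\kappa$.

Let $\kappa\le k<R$ and $\beta=L-d_k$. Define
$$U_j=\{w\ne0\}\ \cup\ \{e=0\text{ and }y_i=z_i=|u_i|\text{ for all }i>j\}.$$
Every zero of $q$ lies in $U_\beta$, so $Y^1_0\subseteq U_\beta$. We show that $\Phi_1(U_{j-1})\subseteq U_j$ for $\beta<j<L$.

Let $p$ be the product of $[w=0]$ with a lexicographic form of the list
$$|e|,\quad A_L,\quad A_{L-1},B_L,\quad\ldots,\quad A_j,B_{j+1}.$$
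After $|e|$, this is an initial segment of (4). So wherever $p\ne0$, it has the sign of $q$. Also, all zeros of $p$ lie in $U_j$.

The function $p$ is a linear combination of the functions
$$[w=0]\,e_{v,l},\qquad [w=0]\,(y_i-|u_i|),\qquad [w=0]\,(z_i-|u_i|)\qquad(i\ge j).$$
Each of them vanishes on $U_{j-1}$. The first depends on $\kappa-a+1\le k$ variables. The other two depend on $\kappa+\ell_i$ variables, which is at most $k$ by (3). Thus $p\in V_k(U_{j-1})$, and Lemma 3.2(c) gives the inclusion.

By induction, $Y^1_{d_k-1}\subseteq U_{L-1}$. At $x^*$ we have $w=0$, $y_L=1$ and $|u_L|=0$, so $x^*\notin U_{L-1}$. □

Taking $a=\kappa=k$ in Theorem 4.2, and $a=\kappa=k$ and $R=2k$ in Lemma 4.4, gives the exact price of boosting the rate.

**Corollary 4.5** *If $\alpha_k(\mathcal F)<2$, then $\alpha_{2k}(\mathcal F)=1$. For all $k\geq1$ and $d\ge2$, there is a class with $\alpha_k=\alpha_{2k-1}=2^d/(2^d-1)$.*

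## 5 Decision Lists and Perceptrons

With one visible bit, the construction above consists of two perceptrons.

**Theorem 5.1** *For every $d\ge1$ there is a class of two perceptrons on $2d+5$ variables whose $1$-RFA sample complexity is $\Theta(\epsilon^{-2^d/(2^d-1)}\log(1/\delta))$.*

**Proof:** Use Lemma 4.4 with $a=\kappa=1$, $R=2$ and $d_1=d$. The variables are the $2d+2$ bits $y_i,z_i$, the single bit $u_0$, and the two bits of $t$. Since $q$ is affine, $g$ is a perceptron.

Among the points with $z_L=1$, the value $q=0$ is never taken, and the value $q=1$ is taken exactly on $Z$. Considering $z_L=0$ and $z_L=1$ separately, we see that $f=[\,3q+|t|-5z_L\ge0\,]$. □

It is shown in [BDJKS96, Theorem 4.5] that 1-DL is learnable from $O(1/\epsilon)$ examples when at least half of the bits are visible. With at most one more visible bit, the same rate holds for all perceptrons.

**Theorem 5.2** *For $k>n/2$, the class of all perceptrons has sample exponent $1$.*

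**Proof:** Let $f=[F>0]$ and $g=[G>0]$, where $F$ and $G$ are affine and have no zeros on $X$. Let $x\in\Delta$. After scaling $G$ by a positive factor, we may assume that $F(x)+G(x)=0$.

Either at least $\lceil n/2\rceil$ single-bit flips of $x$ do not increase $F+G$, or at least that many do not decrease it. Let $C$ be the subcube through $x$ in which these bits are free. In the first case $F+G\le0$ on $C$, so $C$ contains no $1$-point. In the second case it contains no $0$-point.

Apply Lemma 4.1 with $p=F-G$, $a=1$ and $\kappa=\lfloor n/2\rfloor$. It shows that $x$ never lies in both $Y_j^0$ and $Y_j^1$. □

For $k<n/2$, even 1-DL is not learnable [BDJKS96, Theorem 4.1]. Decision lists of width two lose the PAC rate much sooner than perceptrons do.

**Theorem 5.3** *Let $1\le k\le n-2$. The functions $f=[\,|x|\le1\,]$ and $g=[\,|x|=1\,]$ form a class with sample exponent $2$. Consequently, for every $r\ge2$, each of the classes $r$-DL and $r$-TOP either is not $k$-RFA learnable or has sample complexity $\Theta(\epsilon^{-2}\log(1/\delta))$.*

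**Proof:** Here $\Delta=\{0^n\}$. Lemma 3.2(c), applied to $1-|x|$, shows that $0^n\notin Y^1_0$. Every $k$-cell through $0^n$ has at least two free bits. So it contains a $1$-point of weight one and a $0$-point of weight two. Hence $0^n\in Y^0_1\cap Y^1_1$, and the depth is $1$.

Both functions are 2-decision lists. Each list starts with all the pairs $(x_ix_j,0)$ for $i<j$. The list for $f$ then outputs $1$. The list for $g$ continues with the pairs $(x_i,1)$ and then outputs $0$. Any class containing both functions has depth $0$ or $1$. □

## 6 One Hidden Bit versus Two

By [BDJKS96, Theorem 4.3 and Corollary 4.4], a class that omits the parity of all $n$ bits, or omits its complement, is $(n-1)$-RFA learnable from $O(\epsilon^{-1}\log(1/\delta))$ examples. A class that contains both is not $(n-1)$-RFA learnable [BDJKS96, Section 3]. So with one hidden bit the only finite exponent is $1$. A second hidden bit produces all the others.

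**Theorem 6.1** *Let $d\ge1$, $n\ge5d$ and $1\le k\le n-2$. Some class of two functions on $n$ variables has $k$-RFA sample exponent $2^d/(2^d-1)$.*

The proof uses two lemmas. The second operation in the first lemma is the one used in [BDJKS96, Lemma 3.2] to preserve indistinguishability. We show that it preserves every depth.

**Lemma 6.2** *Suppose that a nontrivial pair on $n$ variables has depth $d$ for focus $k\le n$. Then on $n+1$ variables there is such a pair for focus $k$, and there is one for focus $k+1$.*

**Proof:** In each case we construct $f',g'$ whose operators satisfy $\Phi'_b(Y\times\{0,1\})=\Phi_b(Y)\times\{0,1\}$. This preserves the depth.

For focus $k$, add an irrelevant variable. Summing over it maps balanced pairs to balanced pairs. Conversely, copy a $Y$-balanced pair onto both halves of the new cube. A cell that fixes the new variable projects to a disjoint union of two old $k$-cells, and any other cell projects to one old $k$-cell. So the copied pair is balanced.

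For focus $k+1$, let $(f',g')$ be $(f,g)$ on the half $x_{n+1}=1$, and $(g,f)$ on the other half. A balanced pair restricts to a balanced pair on each half, with its two measures exchanged on the second. Conversely, given a $Y$-balanced pair $(\mu,\nu)$, place $(\mu,\nu)$ on the first half and $(\nu,\mu)$ on the second. Cells that fix $x_{n+1}$ and miss $Y\times\{0,1\}$ are balanced by assumption. Cells that leave $x_{n+1}$ free are balanced by symmetry. □

**Lemma 6.3** *For $d\ge2$ and $n=3d-1$, there is a nontrivial pair on $n$ variables with $d_{n-2}(f,g)=d$.*

The proof is in Appendix A.

**Proof of Theorem 6.1:** The case $d=1$ is Theorem 5.3, so let $d\ge2$. By Lemma 6.2, the numbers of visible and of hidden bits can be increased independently. If $n-k\ge2d+4$, start from the pair of Theorem 5.1, which has one visible bit and $2d+4$ hidden bits. Otherwise $k\ge n-2d-3\ge3d-3$. In that case start from the pair of Lemma 6.3, which has $3d-3$ visible bits and two hidden bits. □

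## 7 Further Research

We have determined the dependence on accuracy and confidence for a fixed class. The constants come from linear programs over the whole cube, and may grow very quickly with $n$. Does Theorem 4.2 have an efficient version, in which a polynomial dependence on $n$ is preserved?

The classes with exponents strictly between $1$ and $2$ were built for the purpose, and it would be interesting to find a familiar class with such an exponent. One case that we have left undecided is the class of all perceptrons with exactly half of the bits visible. One may also ask which profiles are possible for proper learning, where the hypothesis cannot be chosen separately at each instance as it is in `HEAVIER`.

## Appendix

## A Proof of Lemma 6.3

Put $r=d-1$. Name the $3r+2$ coordinates $1,\ldots,2r,\ \theta_1,\ldots,\theta_r,\ \eta,\zeta$, and identify points with sets of coordinates. The $(n-2)$-cells are the squares of the cube.

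The set $\Delta$ is the path $v_0,\ldots,v_{2r}$, where $v_i=\{1,\ldots,i\}$. At $v_i$ we let $(f,g)=(1,0)$ for even $i$, and $(f,g)=(0,1)$ for odd $i$. The $0$-points are:

- the points $v_{2i-2}\cup\{2i\}$, $\ v_{2i-1}\cup\{\theta_i\}$ and $v_{2i}\cup\{\theta_i\}$, for $1\le i\le r$;
- all singletons except $\{1\}$ and $\{\theta_1\}$;
- the point $\{\theta_1,\eta\}$.

All remaining points are $1$-points. For $1\le i\le r$, consider the squares
$$S_i=\{v_{2i-2},\,v_{2i-1},\,v_{2i},\,v_{2i-2}\cup\{2i\}\},\qquad T_i=\{v_{2i-1},\,v_{2i},\,v_{2i-1}\cup\{\theta_i\},\,v_{2i}\cup\{\theta_i\}\}.$$

**Claim A.1** *These are the only squares that meet the path and contain no $1$-point.*

**Proof:** In a square through $v_0$, the opposite corner has weight two. If it is not a $1$-point, it is $v_2$, $\{1,\theta_1\}$ or $\{\theta_1,\eta\}$. The first choice gives $S_1$. The other two squares contain the $1$-point $\{\theta_1\}$.

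From $v_{2i-1}$, only the directions $2i-1$, $2i$ and $\theta_i$ avoid a $1$-point. Two of their three pairs give $S_i$ and $T_i$. The third square has the $1$-point $v_{2i-2}\cup\{\theta_i\}$ as its opposite corner.

From $v_{2i}$ with $i\ge1$, the possible directions are $2i-1$, $2i$, $\theta_i$ and, if $i<r$, also $2i+1$ and $2i+2$. The pairs $\{2i-1,2i\}$, $\{2i,\theta_i\}$ and $\{2i+1,2i+2\}$ give $S_i$, $T_i$ and $S_{i+1}$. For any other pair containing $\theta_i$, the opposite corner consists of $\theta_i$ and a subset of $\{1,\ldots,2r\}$ other than $v_{2i-1}$ and $v_{2i}$. For any remaining pair, it is a subset of $\{1,\ldots,2r\}$ of size $2i$ other than $v_{2i}$. All these corners are $1$-points. □

*Label 0.* Every square through $v_0$ contains a $0$-point, namely a singleton or $\{1,\theta_1\}$. So $v_0\in Y^0_1$.

For $i\ge1$, the square through $v_i$ in the directions $\eta,\zeta$ has three $1$-points. A $0$-pair that is balanced on this square therefore gives it no mass. By induction, the square misses every $Y^0_j$. Hence $Y^0_j\cap\Delta=\{v_0\}$ for all $j\ge1$.

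*Label 1.* For a $1$-pair put $\psi=\mu-\nu$. It vanishes at the $0$-points, and $v_i$ lies in the support of the pair exactly when $\psi(v_i)\ne0$. Balance on $S_i$ and $T_i$ is equivalent to
$$\psi(v_{2i-2})=0,\qquad \psi(v_{2i-1})+\psi(v_{2i})=0 .\tag{5}$$

Suppose first that the pair is balanced on every square. Then all mixed second differences of $(-1)^{|x|}\psi(x)$ vanish, so this function is affine. It is zero at $v_0$ by (5). Its zeros at the singletons remove all coefficients except those of the coordinates $1$ and $\theta_1$. Its zeros at $\{\theta_1,\eta\}$ and $\{1,\theta_1\}$ remove these two. Thus $\psi=0$, and $Y^1_0$ consists of the $1$-points alone.

We now show by induction that
$$Y^1_j\cap\Delta=\{v_l:\ l>2(r-j)\}\qquad(0\le j\le r).$$
Assume this for some $j<r$, and put $i=r-j$. By Claim A.1, the squares that meet the path and miss $Y^1_j$ are $S_1,T_1,\ldots,S_i,T_i$. Their equations (5) force $\psi(v_l)=0$ for all $l\le2i-2$. They are satisfied when $\mu$ is the unit mass at $v_{2i}$ and $\nu$ is the unit mass at $v_{2i-1}$. So exactly these two path points are added in the next round, which completes the induction.

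In particular, $v_0\notin Y_r^1$. Every square through $v_0$ meets $Y^1_r$, so $v_0\in Y^1_{r+1}$ by Lemma 3.2(b). The depth is therefore $r+1=d$. □

## B Summary of Sample Exponents

| Class | Focus | Sample exponent |
|---|---|---|
| any nontrivial class | $k=n$ | $1$ |
| any nontrivial class | $k=n-1$ | $1$ or $\infty$ [BDJKS96] |
| any nontrivial class | $1\le k\le n-2$ | $\infty,\ 2,\ 4/3,\ 8/7,\ \ldots$, or $1$; each occurs for large $n$ |
| suitable pairs of perceptrons | $k=1$ | each of $2,\ 4/3,\ 8/7,\ \ldots$ |
| all perceptrons | $k>n/2$ | $1$ |
| all perceptrons | $k<n/2$ | $\infty$ [BDJKS96] |
| $r$-DL or $r$-TOP, $r\ge2$ | $1\le k\le n-2$ | $2$ whenever learnable |
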